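\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\begin{document}
\title{Tight Bounds for the Online Best Reply Algorithm\\ with Polynomial Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online resource allocation, the best reply algorithm gives each arriving request the feasible set of resources that is currently cheapest for it. We analyze this algorithm for polynomial cost functions with non-negative coefficients and degree at most $d$. For unweighted requests, Klimm, Schmand and T\"onnis bounded its competitive ratio by $d(\Xi_d d)^{d+1}$, where $\Xi_d$ tends to about $1.523$, and matching explicit bounds were known only for $d\le 3$. We give an exact formula for the unweighted ratio for every $d\geq 3$. It grows as $\Theta((d/\ln 2)^{d+1})$, where $1/\ln 2\approx 1.443$. For weighted requests and $d\geq2$, we determine the ratio up to an absolute constant factor for every set of admissible weights. In particular, the order $(d/\ln 2)^{d+1}$ persists for any two weights, and it persists for weights in $[1,\omega]$ if and only if $\omega\le(\ln 2)^{-1/(1-\ln 2)}\approx 3.30$.
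\end{abstract}

\section{Introduction}

We study resource allocation problems in which requests appear one at a time. A request has a weight and a list of sets of resources that can serve it. One of these sets must be selected before the next request is seen, and the selection is final. Every resource charges a price per unit of weight, which is a polynomial in its load, and the objective is the total charge at the final loads. The \emph{best reply algorithm} selects the set that is cheapest for the current request and disregards the effect on all other requests. Its \emph{competitive ratio} is the largest factor by which its total cost can exceed the offline optimum.

Two applications motivate the model. In speed scaling, the resources are processors, and the power that they draw is a superlinear function of the work assigned to them. In congestion games, the resources are roads and the requests are drivers, each of whom takes a route that is fastest at the time of arrival. Here the best reply algorithm describes what happens without coordination, and its outcome is called a one-round walk from the empty state. Travel times are commonly modeled by polynomials of degree four. This is the smallest degree for which the known bounds for unweighted requests did not match.

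\subsection{Related Work}

Throughout, cost functions are polynomials of degree at most $d$ with non-negative coefficients. For unweighted requests and $d=1$, the competitive ratio of the best reply algorithm is $2+\sqrt5$, by an upper bound of Christodoulou et al.~\cite{CMS} and a lower bound of Bil\`o et al.~\cite{BFFM}. Bil\`o~\cite{Bilo} used linear programming duality to obtain the upper bounds $37.5888$ for $d=2$ and $17929/34$ for $d=3$. Bil\`o and Vinci~\cite{BV17,BV22} expressed the ratio for general classes of cost functions through an optimization problem over loads, and showed that the worst case already occurs when all feasible sets are singletons. They matched the upper bounds for $d\le3$ and computed lower bounds for further small degrees, among them $9387$, $201401$, $5276150$ and $151192413$ for $d=4,\dots,7$. For general $d$, Farzad et al.~\cite{FOV} gave the lower bound $(d+1)^{d+1}$. The best explicit upper bound that we are aware of is the main theorem of Klimm, Schmand and T\"onnis~\cite{KST}. It equals $d(\Xi_dd)^{d+1}$, where $\Xi_d$ solves a transcendental equation and $\lim_{d\to\infty}\Xi_d\approx1.523$.

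For arbitrary weights, the ratio is $\Psi_d^{d+1}$, where $\Psi_d$ is the positive root of $(d+1)(x+1)^d=x^{d+1}$; see \cite{AAG,HHPV,BV17,KST}. Klimm et al.~\cite{KST} showed that $\Psi_d$ is within one of $d/W(\frac d{d+1})$, where $W$ is the Lambert function. Hence $\Psi_d/d$ tends to $1/W(1)\approx1.763$. We know of no explicit tight bounds for general $d$ between the two extremes of equal and arbitrary weights.

Other online algorithms have also been studied. Caragiannis~\cite{Car} proved that, in load balancing, minimizing the increase of the \emph{total} cost is $((d+1)/\ln2)^{d+1}$-competitive, and that the constant $1/\ln 2$ is optimal for deterministic algorithms. Li et al.~\cite{LLN} proved this upper bound for general feasible sets and resource-dependent exponents. Fischer et al.~\cite{FPV} obtained optimal competitive ratios by running a greedy algorithm on modified cost functions. These upper bounds concern other selection rules and do not apply to best replies.

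\subsection{Our Contribution}

For unweighted requests and every $d\geq3$, we determine the competitive ratio exactly (Theorem~\ref{thm:unweighted}). If $k$ is the largest integer with $1^d+\dots+k^d\le(k+1)^d$, the ratio is an explicit convex combination of $k^{d+1}$ and $(k+1)^{d+1}$. The formula shows that the numerical lower bounds quoted above are the true values, up to rounding. For large $d$, the ratio lies between $1.33\,(d/\ln2)^{d+1}$ and $1.42\,(d/\ln2)^{d+1}$, so it is smaller than the bound of~\cite{KST} by a factor exceeding $1.05^d$.

We then ask how far this guarantee depends on the weights being equal. To every set $\Lambda$ of positive weights we associate a number $v(\Lambda)\in[W(1),\ln2]$ that does not depend on $d$. For $d\geq 2$, the ratio for weights in $\Lambda$ is $\Theta((d/v(\Lambda))^{d+1})$, with absolute constants (Theorem~\ref{thm:weighted}). The unweighted value $v(\Lambda)=\ln2$ is retained by any two weights, however far apart, and by the interval $[1,\omega]$ exactly up to the threshold $\omega\approx3.30$. The value $W(1)$ of the unrestricted problem occurs only if the quotients of the weights are unbounded (Corollary~\ref{cor:sets}).

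Our upper bounds use the primal-dual scheme of Bil\`o~\cite{Bilo}, which reduces the analysis to an inequality for a single resource. Our lower bounds adapt the layered instances of Caragiannis et al.~\cite{CFKKM} and Bil\`o and Vinci~\cite{BV17,BV22}. What is new is the solution of the single-resource problem for all $d\geq3$, the construction of multipliers that depend on the weight of a request, and the choice of layers that matches these multipliers. The integer $k$ is related to the Erd\H{o}s--Moser equation, and our asymptotic estimate uses an expansion from the work of Best and te Riele~\cite{BtR} and Gallot et al.~\cite{GMZ} on that equation. Technical lemmas are proved in the appendix.

\section{Preliminaries}

Let $d$ be a positive integer and put $p=d+1$. An instance has a finite set $R$ of resources with cost functions $c_r(z)=\sum_{q=0}^da_{r,q}z^q$, where $a_{r,q}\geq0$, and a finite sequence of requests. Request $i$ has a weight $w_i>0$ and a non-empty family $\mathcal S_i\subseteq2^R$ of feasible allocations. An allocation vector $\vec S$ specifies a set $S_i\in\mathcal S_i$ for every $i$. It induces the loads $w_r(\vec S)=\sum_{i:r\in S_i}w_i$ and has cost
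\[
C(\vec S)=\sum_{r\in R}w_r(\vec S)\,c_r(w_r(\vec S)).
\]
Write $\vec S_{<i}$ for the allocations of the requests that precede $i$. The best reply algorithm chooses $S_i$ such that
\begin{equation}\label{eq:br}
\sum_{r\in S_i}c_r\bigl(w_r(\vec S_{<i})+w_i\bigr)\le\sum_{r\in S'}c_r\bigl(w_r(\vec S_{<i})+w_i\bigr)\qquad\text{for all }S'\in\mathcal S_i .
\end{equation}
All our bounds hold for every way of breaking ties.

From now on, $\vec S$ is the output of the algorithm and $\vec S^*$ is an allocation vector of minimum cost. We abbreviate $y_r=w_r(\vec S)$ and $x_r=w_r(\vec S^*)$. For a non-empty set $\Lambda\subseteq\RR_{>0}$, let $\rho_d(\Lambda)$ be the supremum of $C(\vec S)/C(\vec S^*)$ over all instances with weights in $\Lambda$ and $C(\vec S^*)>0$. The ratio for \emph{unweighted} instances is $\rho_d=\rho_d(\{1\})$. Finally, let
\[
\sigma_q(y)=\sum_{j=1}^yj^q\qquad\text{and}\qquad\kappa(u)=\sum_{i=0}^d(1-u)^i=p\int_0^1(1-us)^d\,ds .
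\]
Note that $y^p-(y-1)^p=y^d\kappa(1/y)$.

\section{Unweighted Resource Allocation Problems}\label{sec:unweighted}

Consider a resource with cost function $z^d$ that carries $y$ requests. At their arrival times, these requests faced costs that sum to $\sigma_d(y)$, and one further request would face the cost $(y+1)^d$. The worst instances balance these two quantities. We therefore put
\[
\Delta(y)=\sigma_d(y)-(y+1)^d
\]
and let $k$ be the largest positive integer with $\Delta(k)\le0$. It exists by Lemma~\ref{lem:k}. Define
\begin{equation}\label{eq:def}
\gamma=\frac{(k+1)^p-k^p}{\Delta(k+1)-\Delta(k)}=\frac{(k+1)^p-k^p}{2(k+1)^d-(k+2)^d},\qquad\lambda=k^p-\gamma\Delta(k).
\end{equation}
The denominator is positive, $\lambda\geq k^p$, and
\begin{equation}\label{eq:both}
\lambda=y^p-\gamma\Delta(y)\qquad\text{for }y\in\{k,k+1\}.
\end{equation}

\begin{theorem}\label{thm:unweighted}
For every $d\geq3$, the competitive ratio of the best reply algorithm on unweighted instances is
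\[
\rho_d=k^{d+1}+\frac{(k+1)^d-\sigma_d(k)}{2(k+1)^d-(k+2)^d}\Bigl((k+1)^{d+1}-k^{d+1}\Bigr).
\]
If $\theta$ is the fractional part of $d/\ln2+1/2$, then
\[
\rho_d=\bigl(1+\bigO(1/d)\bigr)\,\frac{2^{3/2-\theta}}{2-\theta}\Bigl(\frac d{\ln2}\Bigr)^{d+1}.
\]
\end{theorem}

The factor $2^{3/2-\theta}/(2-\theta)$ lies between $e\ln2/\sqrt2\approx1.332$ and $\sqrt2$. The assumption $d\geq3$ is needed: for $d=1$ and $d=2$, the formula gives $4$ and $263/7$, which are slightly below the known ratios.

\begin{proof}
The first claim says that $\rho_d=\lambda$. For the upper bound, add up \eqref{eq:br} with $S'=S_i^*$ over all requests. On the left, the $j$-th request placed on $r$ contributes $c_r(j)$. On the right, we use $w_r(\vec S_{<i})\le y_r$. This gives
\[
\sum_{r,q}a_{r,q}\bigl(x_r(y_r+1)^q-\sigma_q(y_r)\bigr)\geq0 .
\]
Together with Proposition~\ref{prop:unweighted} below, we obtain
\[
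C(\vec S)\le\sum_{r,q}a_{r,q}\Bigl(y_r^{q+1}+\gamma\bigl(x_r(y_r+1)^q-\sigma_q(y_r)\bigr)\Bigr)\le\lambda\sum_{r,q}a_{r,q}x_r^{q+1}=\lambda C(\vec S^*).
\]

For the lower bound, let $\alpha_k=\Delta(k+1)/Z$ and $\alpha_{k+1}=-\Delta(k)/Z$, where $Z>0$ is chosen such that $\sum_y\alpha_y(y+1)^d=1$. Here and in the rest of the proof, $y$ ranges over $\{k,k+1\}$. Put $\alpha=\alpha_k+\alpha_{k+1}>0$. From $\sum_y\alpha_y\Delta(y)=0$ and \eqref{eq:both} we get
\[
\sum_y\alpha_y\sigma_d(y)=1\qquad\text{and}\qquad\sum_y\alpha_yy^p=\lambda\alpha .
\]
Draw $m_1,\dots,m_n$ independently, with $m_j=y$ having probability $\alpha_y(y+1)^d$. For each outcome, apply Proposition~\ref{prop:layers} below with all $w_j$ and $x_j$ equal to one. Then $b_j=P_{j-1}/(m_j+1)^d$ and $P_j=b_j\sigma_d(m_j)$. As $P_{j-1}$ is independent of $m_j$, induction gives
\[
\EE[P_j]=1,\qquad\EE[b_j]=\alpha,\qquad\EE[b_jm_j^p]=\lambda\alpha .
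\]
Taking expectations in \eqref{eq:layers} yields $n\lambda\alpha\le\rho_d\cdot(n\alpha+1)$. Letting $n\to\infty$ shows that $\rho_d\geq\lambda$.

The asymptotic formula for $\lambda$ is Lemma~\ref{lem:asymptotic}.
\end{proof}

We now prove the two propositions used above. The first one involves the functions
\[
h_\beta(u)=\kappa(u)-\beta\bigl(2-(1+u)^d\bigr).
\]
On $[0,1]$ we have $h_\beta'(u)\geq-dp/2+\beta d$, so $h_\beta$ is non-decreasing there whenever $\beta\geq p/2$. By \eqref{eq:def}, $h_\gamma(1/(k+1))=0$. We also define $\tau$ by
\[
\gamma=p(1+\tau d).
\]
Lemma~\ref{lem:tau} shows that, for all $d\geq3$,
\begin{equation}\label{eq:tau}
\tau\geq\frac14\qquad\text{and}\qquad U:=\tau\Bigl(\frac54\Bigl(d+\frac{0.7}{\tau}\Bigr)\Bigr)^{p}\le\lambda .
\end{equation}
In particular, $\gamma\geq3p/2$.

\begin{proposition}\label{prop:unweighted}
Let $d\geq3$. For all integers $x,y\geq0$ and $0\le q\le d$,
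\[
F_q(x,y):=y^{q+1}+\gamma\bigl(x(y+1)^q-\sigma_q(y)\bigr)\le\lambda x^{q+1}.
\]
\end{proposition}

\begin{proof}
We write $m=y+1$ and distinguish four cases.

\paragraph*{Case 1: $x=0$.}
Comparing the sum with an integral gives
\begin{equation}\label{eq:zero}
\gamma\sigma_q(y)\geq(q+1)\sigma_q(y)\geq y^{q+1},
\end{equation}
which is the claim.

\paragraph*{Case 2: $x=1$ and $q=d$.}
For $y\geq1$ we have
\[
F_d(1,y)-F_d(1,y-1)=y^dh_\gamma(1/y).
\]
This is non-negative for $y\le k+1$ and non-positive for $y\geq k+1$. Hence $F_d(1,y)\le F_d(1,k+1)=\lambda$ for all $y\geq0$.

\paragraph*{Case 3: $x\geq2$ and $q=d$.}
For $1\le y\le2d$ we have
\[
F_d(x,y)-F_d(x,y-1)\geq\gamma\Bigl(x\bigl((y+1)^d-y^d\bigr)-y^d\Bigr)\geq\gamma y^{d-1}(xd-y)\geq0,
\]
so we may assume $y\geq2d$. Taylor's theorem and the trapezoidal rule for the convex function $z^d$ then give
\[
y^p\le m^p-pm^d+\frac{pd}2m^{d-1}\le m^p-\frac{3p}4m^d,\qquad\sigma_d(y)\geq\frac{m^p}p-\frac{m^d}2 .
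\]
Since $\gamma/2-3p/4\geq0$ and $1\le x/2$, it follows that
\begin{align*}
F_d(x,y)&\le\Bigl(\gamma x+\frac\gamma2-\frac{3p}4\Bigr)m^d-\Bigl(\frac\gamma p-1\Bigr)m^p\\
&\le x\Bigl(\frac{5\gamma}4-\frac{3p}8\Bigr)m^d-\tau d\,m^p
=\tau\bigl(pzm^d-dm^p\bigr),
\end{align*}
where $z=\frac54x(d+0.7/\tau)$. The inequality of arithmetic and geometric means gives $pzm^d\le z^p+dm^p$. Thus $F_d(x,y)\le\tau z^p=Ux^p\le\lambda x^p$ by \eqref{eq:tau}.

\paragraph*{Case 4: $x\geq1$ and $q<d$.}
If $x\geq m$, then \eqref{eq:zero} gives $F_q(x,y)\le\gamma xm^q\le\gamma x^{q+1}$, and $\gamma=F_d(1,0)\le\lambda$ by Case~2. Now let $x<m$. For $0\le i<d$, inequality \eqref{eq:zero} implies
\[
F_{i+1}(x,y)-mF_i(x,y)=\gamma\sum_{j=1}^yj^i(m-j)-y^{i+1}\geq0 .
\]
By Cases 2 and 3, $F_q(x,y)\le m^{q-d}F_d(x,y)\le\lambda m^{q-d}x^{d+1}\le\lambda x^{q+1}$.
\end{proof}

The second proposition provides the hard instances. We state it for arbitrary weights because Section~\ref{sec:weighted} uses it as well.

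\begin{proposition}\label{prop:layers}
Let $w_0,\dots,w_n\in\Lambda$, and let $m_1,\dots,m_n,x_1,\dots,x_n$ be positive integers. Put $P_0=1$ and, for $j=1,\dots,n$,
\[
t_j=\frac{w_j}{w_{j-1}},\qquad b_j=\frac{P_{j-1}}{x_j(m_jt_j+1)^d},\qquad P_j=b_jt_j^p\sigma_d(m_j).
\]
Then
\begin{equation}\label{eq:layers}
\sum_{j=1}^nb_j(m_jt_j)^p\le\rho_d(\Lambda)\Bigl(P_n+\sum_{j=1}^nb_jx_j^p\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Put $y_j=m_jw_j$ for $1\le j\le n$, as well as $y_{n+1}=0$ and $x_{n+1}=1$. We build layers $1,\dots,n+1$ of resources with cost functions $a_rz^d$. We maintain the invariant that, in layer $j$, the number of resources with any given coefficient is a multiple of $x_{j+1}\cdots x_{n+1}$.

Layer $1$ consists of $x_2\cdots x_{n+1}$ resources with equal coefficients that sum to $b_1/w_0^p$. Suppose that layer $j\le n$ has been built. Each of its resources $r$ is the \emph{home} of $m_j$ requests of weight $w_j$, and we say that the $i$-th of them has \emph{price} $a_r(iw_j)^d$. By the invariant, these requests can be partitioned into groups of $x_{j+1}$ requests of equal price. For each group, of price $\pi$ say, layer $j+1$ receives one resource with coefficient $\pi/(y_{j+1}+w_j)^d$. This resource is the \emph{alternative} of the requests in the group. The invariant is preserved. A request can be served either by its home or by its alternative.

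Let $A_j$ be the sum of the coefficients in layer $j$. Adding up the prices gives
\[
A_{j+1}x_{j+1}(y_{j+1}+w_j)^d=A_jw_j^d\sigma_d(m_j).
\]
By induction, $A_jw_{j-1}^p=b_j$ for $j\le n$, and $A_{n+1}w_n^p=P_n$.

We release the requests with home in layer $n$ first, then those with home in layer $n-1$, and so on. Requests with the same home arrive in order of increasing price. Suppose that all requests so far went to their homes, and that the next one has its home in layer $j$. Its alternative then has load $y_{j+1}$, so both sides of \eqref{eq:br} equal its price. To break this tie, multiply the coefficients of every layer $j$ by $(1+\varepsilon)^j$. Now every request goes to its home. As $\varepsilon\to0$, the cost of the algorithm tends to $\sum_{j=1}^nA_jy_j^p$, which is the left side of \eqref{eq:layers}. The cost of sending all requests to their alternatives tends to $\sum_{j=2}^{n+1}A_j(x_jw_{j-1})^p$, which is at most the bracket on the right side.
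\end{proof}

\section{Weighted Resource Allocation Problems}\label{sec:weighted}

We now allow the weights to come from an arbitrary set $\Lambda$. For $v,t>0$ and a finite sequence $\vec w=(w_0,\dots,w_n)$ of positive numbers, let
\[
g(v,t)=e^v\,\frac{1-e^{-vt}}t\qquad\text{and}\qquad G_v(\vec w)=\prod_{j=1}^ng\Bigl(v,\frac{w_j}{w_{j-1}}\Bigr).
\]
The function $g$ is continuous, strictly increasing in $v$ and strictly decreasing in $t$. It satisfies $g(v,1)=e^v-1$ and $\lim_{t\to0}g(v,t)=ve^v$. A \emph{chain} is a strictly decreasing finite sequence. We allow $n=0$, in which case $G_v(\vec w)=1$. Define
\begin{equation}\label{eq:v}
v(\Lambda)=\max\bigl\{v\in(0,\ln2]:\ v\,G_v(\vec w)\le1\text{ for all chains $\vec w$ in }\Lambda\bigr\}.
\end{equation}
All constraints hold strictly at $v=W(1)$, because there $g(v,t)<ve^v=1$. By continuity the maximum exists, and $W(1)\le v(\Lambda)\le\ln2$.

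\begin{theorem}\label{thm:weighted}
For every $d\geq2$ and every non-empty set $\Lambda\subseteq\RR_{>0}$,
\[
\Bigl(\frac d{v(\Lambda)}-2\Bigr)^{d+1}\le\rho_d(\Lambda)\le4\Bigl(\frac{d+1}{v(\Lambda)}\Bigr)^{d+1}.
\]
Hence $\rho_d(\Lambda)=\Theta((d/v(\Lambda))^{d+1})$, with constants independent of $d$ and $\Lambda$.
\end{theorem}

\begin{proof}
We begin with the upper bound and put $v=v(\Lambda)$. Lemma~\ref{lem:mu} provides a function $\mu:\Lambda\to[1,1/v]$ with
\begin{equation}\label{eq:mu}
\mu(w)\geq\mu(w')\max\{v,\,g(v,w/w')\}\qquad\text{for all }w,w'\in\Lambda .
\end{equation}
Let
\[
A_{r,q}=\sum_{i:r\in S_i}\mu(w_i)w_i\bigl(w_r(\vec S_{<i})+w_i\bigr)^q,\qquad B_{r,q}=\sum_{i:r\in S_i^*}\mu(w_i)w_i(y_r+w_i)^q .
\]
Take \eqref{eq:br} with $S'=S_i^*$, multiply it by $\mu(w_i)w_i$ and sum over $i$. This gives $\sum_{r,q}a_{r,q}(B_{r,q}-A_{r,q})\geq0$. By Proposition~\ref{prop:weighted} below,
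\[
C(\vec S)\le\sum_{r,q}a_{r,q}\bigl(y_r^{q+1}+p^2(B_{r,q}-A_{r,q})\bigr)\le4(p/v)^p\,C(\vec S^*).
\]

For the lower bound, fix any $v$ with $v(\Lambda)<v<1$. There is a non-increasing sequence $\vec w=(w_0,\dots,w_\ell)$ in $\Lambda$ with $vG_v(\vec w)\geq1$. For $v\le\ln2$ this follows from \eqref{eq:v}. For $v>\ln2$ we have $g(v,1)>1$, so a long constant sequence will do. We describe a block of $\ell+1$ layers for Proposition~\ref{prop:layers}.

For $1\le j\le\ell$, we have $t_j\le1$. Choose $x_j=1$ and $m_j=\lfloor(d/v-1)/t_j\rfloor\geq1$. Then $z=m_jt_j$ lies in $[d/v-2,\,d/v-1]$. Consequently $(1+1/z)^d\geq e^{d/(z+1)}\geq e^v$, and
\[
\sigma_d(m_j)\le m_j^d\sum_{i\geq0}e^{-id/m_j}\le\frac{m_j^d}{1-e^{-vt_j}}.
\]
These two estimates yield
\[
\frac{P_j}{P_{j-1}}=\frac{t_j^p\sigma_d(m_j)}{(z+1)^d}\le\frac1{g(v,t_j)}.
\]
The last layer, $j=\ell+1$, returns to the initial weight. We choose $w_{j}=w_0$ and $m_j=\lfloor x_jd/(vt_j)\rfloor$. As $x_j\to\infty$, we have $m_jt_j/x_j\to d/v$ and $\sigma_d(m_j)\sim m_j^p/p$, so that $P_j/P_{j-1}\to d/(vp)<1/v$. Fix $x_j$ so large that $m_jt_j/x_j\geq d/v-2$ and $P_j/P_{j-1}\le1/v$.

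Over the whole block, $P$ is multiplied by at most $1/(vG_v(\vec w))\le1$. Repeat the block $T$ times, and let $n=T(\ell+1)$. The first layer of each block contributes at least $P_n/(m_1t_1+1)^d$ to $\sum_jb_jx_j^p$. Hence $P_n/\sum_jb_jx_j^p\to0$ as $T\to\infty$. Every layer satisfies $m_jt_j\geq(d/v-2)x_j$, so \eqref{eq:layers} gives $\rho_d(\Lambda)\geq(d/v-2)^p$. Finally, let $v$ decrease to $v(\Lambda)$.
\end{proof}

We still have to prove the inequality for a single resource.

\begin{proposition}\label{prop:weighted}
Let $0<v\le\ln2$, and let $\mu:\Lambda\to[1,1/v]$ satisfy \eqref{eq:mu}. For every resource $r$ and every $q\in\{0,\dots,d\}$,
\[
y_r^{q+1}+p^2(B_{r,q}-A_{r,q})\le4(p/v)^p\,x_r^{q+1}.
\]
\end{proposition}

\begin{proof}
We omit the subscripts $r$ and $q$, and denote the left side by $H$. If $x=y=0$, there is nothing to show. Otherwise, put
\[
z=\frac pv,\qquad Y=\max\{y,zx\},\qquad\xi=\frac dY,\qquad\eta(u)=\int_0^1e^{-us}\,ds,
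\]
and
\[
M=\min\Bigl\{2,\ \inf_{w\in\Lambda}\frac{\mu(w)}{\eta(\xi w)}\Bigr\}\in[1,2].
\]

We first bound $A$. If the algorithm raises the load of the resource from $L-w$ to $L$, then $L\le Y$, and so
\[
L^{q+1}-(L-w)^{q+1}=wL^q\sum_{i=0}^q\Bigl(1-\frac wL\Bigr)^i\le wL^q\kappa\Bigl(\frac wY\Bigr)\le p\,wL^q\,\eta(\xi w).
\]
We have $\eta(\xi w)\le\mu(w)/M$. Summing over the requests that the algorithm places on the resource therefore gives
\begin{equation}\label{eq:A}
A\geq\frac Mp\,y^{q+1}.
\end{equation}

To bound $B$, let $w'$ be the weight of a request that uses the resource in $\vec S^*$. Then $w'\le x$, and hence $\xi\le v/w'$. For every $w\in\Lambda$, the function
\[
\zeta\mapsto e^{\zeta w'}\eta(\zeta w)=\int_0^1e^{\zeta(w'-sw)}\,ds
\]
is convex. Its values at $0$ and $v/w'$ are $1$ and $g(v,w/w')/v$. Thus \eqref{eq:mu} implies $\mu(w')e^{\xi w'}\eta(\xi w)\le\mu(w)/v$. We also have $\mu(w')e^{\xi w'}\le e^v/v\le2/v$. Together, these bounds say that $\mu(w')e^{\xi w'}\le M/v$. Moreover, $\frac{y+w'}{Y+w'}\le\frac{y+x}{Y+x}$ and $(Y+w')^q\le Y^qe^{\xi w'}$. Summing over the requests gives
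\[
B\le\frac Mv\,xY^q\Bigl(\frac{y+x}{Y+x}\Bigr)^q .
\]
With \eqref{eq:A}, we arrive at
\begin{equation}\label{eq:H}
H\le y^{q+1}+pM\Bigl(zx\,Y^q\Bigl(\frac{y+x}{Y+x}\Bigr)^q-y^{q+1}\Bigr).
\end{equation}

\paragraph*{Case 1: $y\geq zx$.}
Here $Y=y$, and the bracket in \eqref{eq:H} equals $y^q(zx-y)\le0$. Since $pM\geq q+1$ and a convex function lies above its tangents,
\[
H\le y^{q+1}+(q+1)y^q(zx-y)\le(zx)^{q+1}\le z^px^{q+1}.
\]

\paragraph*{Case 2: $y<zx$.}
Here $Y=zx$. With $s=y/Y$, convexity gives
\[
\Bigl(\frac{y+x}{Y+x}\Bigr)^q=\Bigl(\frac{zs+1}{z+1}\Bigr)^q\le\frac{zs^q+1}{z+1}\le s^q+\frac1z .
\]
Using $M\le2$ and $z\geq p$, we get $H\le(zx)^{q+1}\bigl(3+2ps^q(1-s)\bigr)$. If $q=d$, the last factor is at most $4$, because $ps^d(1-s)\le(d/p)^d\le1/2$. If $q<d$, it is at most $3+2p\le4z$. In both situations, $H\le4z^px^{q+1}$.
\end{proof}

We conclude by evaluating $v(\Lambda)$ for some natural sets of weights.

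\begin{corollary}\label{cor:sets}
The constant in Theorem~\ref{thm:weighted} has the following properties.
\begin{enumerate}
\item[(a)] For $\omega>1$, the number $v([1,\omega])$ is the largest $v\le\ln2$ that satisfies $v\,g(v,\omega^{-1/n})^n\le1$ for all integers $n\geq1$. It equals $\ln2$ if and only if $\omega\le(\ln2)^{-1/(1-\ln2)}$.
\item[(b)] If $|\Lambda|\le2$, then $v(\Lambda)=\ln2$. For $\ell\geq3$, the infimum of $v(\Lambda)$ over all sets of $\ell$ weights is $\frac\ell{\ell-1}W(\frac{\ell-1}\ell)<\ln2$.
\item[(c)] We have $v(\Lambda)=W(1)$ if and only if $\sup_{w,w'\in\Lambda}w/w'=\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By Lemma~\ref{lem:concave}, the function $\psi_v(s)=\ln g(v,e^s)$ is decreasing and concave. Hence a chain in $[1,\omega]$ with $n\geq1$ steps satisfies $G_v(\vec w)\le g(v,\omega^{-1/n})^n$, with equality for the geometric chain from $\omega$ to $1$. This proves the first claim. For $v=\ln2$ we have $\psi_v(0)=0$ and $\psi_v'(0)=\ln2-1$. So $n\psi_v(-\frac1n\ln\omega)$ is at most $(1-\ln2)\ln\omega$ and tends to this value as $n\to\infty$. All constraints therefore hold at $v=\ln2$ if and only if $\omega^{1-\ln2}\ln2\le1$.

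(b) The case $|\Lambda|=1$ is clear. Let $|\Lambda|=\ell\geq2$. The number $v_\ell=\frac\ell{\ell-1}W(\frac{\ell-1}\ell)$ is the positive root of $v(ve^v)^{\ell-1}=1$. It is less than one, so $v_\ell e^{v_\ell}>1$. A chain has at most $\ell-1$ steps, and $g(v,t)<ve^v$. Thus $vG_v(\vec w)\le1$ holds at $v=v_\ell$, and hence for all $v\le v_\ell$. Since $2(\ln2)^2<1<4(\ln2)^3$, we have $v_2>\ln2$, and $v_\ell<\ln2$ for $\ell\geq3$. Conversely, for $v>v_\ell$, the chain $(1,t,\dots,t^{\ell-1})$ violates the constraint when $t$ is small enough.

(c) If the supremum is infinite, then $\Lambda$ contains arbitrarily long chains in which all quotients $w_j/w_{j-1}$ are arbitrarily small. These rule out every $v$ with $ve^v>1$. If it is finite, we may assume after scaling that $\Lambda\subseteq[1,\omega]$ for some $\omega>1$. As $g(0.6,\omega^{-1/n})\to e^{0.6}-1<1$, all but finitely many of the constraints in~(a) hold for all $v\le0.6$. The remaining ones hold strictly at $W(1)<0.6$, and so also slightly above $W(1)$. Hence $v(\Lambda)\geq v([1,\omega])>W(1)$.
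\end{proof}

\appendix
\section{Appendix}

\subsection{Unweighted Resource Allocation Problems}

The first lemma rests on known monotonicity properties of Riemann sums; see, e.g., \cite{BJ}. We include the short argument.

\begin{lemma}\label{lem:k}
The integer $k$ exists. With $N=1/(2^{1/p}-1)$, we have
\[
\frac p{\ln2}-2\le N-\frac32<k\le N\le\frac p{\ln2}.
\]
\end{lemma}

\begin{proof}
The outer inequalities follow from $\frac1a-\frac12\le\frac1{e^a-1}\le\frac1a$ for $a>0$. For $y\geq1$, the condition $\Delta(y)\le0$ is equivalent to $\sigma_d(y+1)/\sigma_d(y)\geq2$, and it holds for $y=1$. We claim that
\[
\Bigl(1+\frac1{y+1/2}\Bigr)^p\le\frac{\sigma_d(y+1)}{\sigma_d(y)}\le\Bigl(1+\frac1y\Bigr)^p .
\]
The right inequality shows that $k$ exists and that $k\le N$. The left one, for $y=k+1$, shows that $k+3/2>N$.

To prove the claim, recall that if a sequence of fractions with positive denominators is monotone, then the quotients of the partial sums of numerators and denominators are monotone in the same direction. The fractions $j^d/(j^p-(j-1)^p)=1/\kappa(1/j)$ decrease in $j\geq1$. Hence $\sigma_d(y)/y^p$ decreases, which is the right inequality. The fractions $j^d/((j+\frac12)^p-(j-\frac12)^p)$ are non-decreasing, because their reciprocals are given by a polynomial in $1/j$ with non-negative coefficients. We place the fraction $0/2^{-p}$ in front of them and find that $\sigma_d(y)/(y+\frac12)^p$ is non-decreasing. This is the left inequality.
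\end{proof}

\begin{lemma}\label{lem:range}
For $d\geq11$, we have $1/4\le\tau\le3$.
\end{lemma}

\begin{proof}
Let $u=1/(k+1)$, so that $\gamma=\kappa(u)/(2-(1+u)^d)$ with a positive denominator.

For the lower bound, let $u_0=1/(N+1)$. By Lemma~\ref{lem:k}, $u\geq u_0$ and $1/u_0\geq p/\ln2+1/2$. In particular, $du_0\le0.7$. From $(1-u_0)^p=1/2$ we get $\kappa(u_0)=1/(2u_0)$ and
\[
(1+u_0)^d=2(1-u_0)(1-u_0^2)^d\geq2(1-u_0-du_0^2)\geq2-3.4u_0 .
\]
Put $\beta=p(1+d/4)=p(p+3)/4$. Since $h_\beta$ is non-decreasing and $p\geq12$,
\begin{align*}
h_\beta(u)\geq h_\beta(u_0)&\geq\frac{u_0}2\Bigl(\frac1{u_0^2}-1.7p(p+3)\Bigr)\\
&\geq\frac{u_0}2\bigl(2.08p^2+1.44p-1.7p^2-5.1p\bigr)\geq0 .
\end{align*}
This means that $\gamma\geq\beta$, i.e., $\tau\geq1/4$.

For the upper bound, Lemma~\ref{lem:k} gives $k+1\geq(d+0.3)/\ln2$. Hence $du\le\ln2-\varepsilon$ with $\varepsilon=1/(5d+1.5)$, and
\[
2-(1+u)^d\geq2(1-e^{-\varepsilon})\geq\frac{2\varepsilon}{1+\varepsilon}=\frac2{5d+2.5}.
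\]
As $\kappa(u)\le p$, we obtain $\gamma\le p(2.5d+1.25)\le p(1+3d)$.
\end{proof}

\begin{lemma}\label{lem:tau}
The inequalities \eqref{eq:tau} hold for all $d\geq3$.
\end{lemma}

\begin{proof}
Table~\ref{tab:small} lists the parameters for $d\le10$. The bound $\tau\geq1/4$ follows from the table and Lemma~\ref{lem:range}.

\begin{table}[ht]
\centering
\begin{tabular}{rrrrr}
\toprule
$d$&$k$&$-\Delta(k)$&$\Delta(k+1)$&$\tau$\\
\midrule
3&4&25&9&0.571\\
4&6&126&580&0.389\\
5&7&3\,760&2\,727&0.542\\
6&9&21\,595&206\,844&0.377\\
7&10&1\,406\,746&1\,735\,788&0.506\\
8&12&3\,658\,811&152\,013\,575&0.360\\
9&13&964\,514\,383&1\,914\,219\,810&0.473\\
10&14&46\,768\,113\,050&7\,021\,040\,424&0.677\\
\bottomrule
\end{tabular}
\caption{The parameters for small degrees. The integers are exact and determine $\gamma$, $\lambda$ and $\tau$. The last column is truncated to three decimals.}
\label{tab:small}
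\end{table}

For $d=3,4,5$, the values of $U$ are below $450$, $7800$ and $129000$, while the values of $\lambda$ are above $527$, $9387$ and $201401$. For $d\geq6$ we show that $U\le k^p$, which suffices because $k^p\le\lambda$. We have
\[
U=\Bigl(\frac{5p}4\Bigr)^p\tau\Bigl(1+\frac{0.7/\tau-1}p\Bigr)^p\le\Bigl(\frac{5p}4\Bigr)^p\varphi(\tau),\qquad\text{where }\varphi(\tau)=\tau e^{0.7/\tau-1}.
\]
The function $\varphi$ is convex on $\RR_{>0}$. Evaluating it at the endpoints shows that $\varphi<1$ on $[0.35,1]$ and $\varphi<1.52$ on $[1/4,3]$.

For $6\le d\le10$, the table gives $\tau\in[0.35,1]$ and $k\geq5p/4$, so $U\le k^p$. For $d\geq11$, Lemma~\ref{lem:range} and Bernoulli's inequality give
\[
U\le1.52\Bigl(\frac{5p}4\Bigr)^p\le\Bigl(\frac{5p}4+0.65\Bigr)^p .
\]
By Lemma~\ref{lem:k}, $k>1.442p-2$, which is at least $5p/4+0.65$ for $p\geq14$. As $k$ is an integer, the same bound gives $k\geq16>15.65$ for $p=12$ and $k\geq17>16.9$ for $p=13$.
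\end{proof}

\begin{lemma}\label{lem:asymptotic}
Let $\theta$ be the fractional part of $\bar y=d/\ln2+1/2$. Then
\[
\lambda=\bigl(1+\bigO(1/d)\bigr)\frac{2^{3/2-\theta}}{2-\theta}\Bigl(\frac d{\ln2}\Bigr)^{p}.
\]
\end{lemma}

\begin{proof}
Consider an integer $y=\bar y+s$ with $|s|\le2$. By Lemma~\ref{lem:k}, this covers $k$ and $k+1$. All error terms below are uniform in $s$. With $m=y+1$, we have
\[
a:=\frac dm=\ln2-\frac{(\ln2)^2(s+3/2)}d+\bigO(d^{-2}).
\]
As in \cite{GMZ}, we expand the terms of $\sigma_d(y)/m^d=\sum_{i=1}^y(1-i/m)^d$. For $i\le\sqrt m$,
\[
\Bigl(1-\frac im\Bigr)^d=e^{-ai}\Bigl(1-\frac{ai^2}{2m}+\bigO\Bigl(\frac{i^4}{d^2}\Bigr)\Bigr).
\]
The terms with $i>\sqrt m$ are at most $e^{-ai}$ and contribute $\bigO(d^{-2})$ in total. The function $1/(e^a-1)$ has value $1$ and derivative $-2$ at $a=\ln2$, and $\sum_{i\geq1}i^22^{-i}=6$. Therefore
\begin{align*}
\frac{\sigma_d(y)}{m^d}&=\frac1{e^a-1}-\frac a{2m}\sum_{i\geq1}i^2e^{-ai}+\bigO(d^{-2})\\
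&=1+\frac{2(\ln2)^2(s+3/2)}d-\frac{3(\ln2)^2}d+\bigO(d^{-2})
=1+\frac{2(\ln2)^2s}d+\bigO(d^{-2}).
\end{align*}
Moreover, $m^d=\bar y^d(2^{s+1}+\bigO(1/d))$. With $K=4(\ln2)^2\bar y^d/d$, we thus have
\[
\Delta(y)=K\bigl(s2^s+\bigO(1/d)\bigr)\qquad\text{and}\qquad y^p=\bar y^p\bigl(2^s+\bigO(1/d)\bigr).
\]
Let $\delta=\bar y-k$. Since $\Delta(k)\le0<\Delta(k+1)$, the number $\delta$ is within $\bigO(1/d)$ of the interval $[0,1]$. Substituting $s=-\delta$ and $s=1-\delta$ gives
\[
\lambda=\frac{\Delta(k+1)k^p-\Delta(k)(k+1)^p}{\Delta(k+1)-\Delta(k)}=\bar y^p\Bigl(\frac{2^{1-\delta}}{2-\delta}+\bigO(1/d)\Bigr).
\]
The function $2^{1-\delta}/(2-\delta)$ is smooth near $[0,1]$ and equals $1$ at both endpoints. Replacing $\delta$ by its fractional part $\theta$ therefore changes it by $\bigO(1/d)$. Finally, $\bar y^p=(\sqrt2+\bigO(1/d))(d/\ln2)^p$.
\end{proof}

\subsection{Weighted Resource Allocation Problems}

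\begin{lemma}\label{lem:concave}
For $v>0$, the function $\psi_v(s)=\ln g(v,e^s)$ is decreasing and concave on $\RR$. Its derivative is $\psi_v'(s)=\frac u{e^u-1}-1$, where $u=ve^s$.
\end{lemma}

\begin{proof}
The formula follows by differentiating $\psi_v(s)=v+\ln(1-e^{-u})-s$. For $u>0$, the quotient $u/(e^u-1)$ is decreasing and less than one.
\end{proof}

\begin{lemma}\label{lem:mu}
For $v=v(\Lambda)$, there is a function $\mu:\Lambda\to[1,1/v]$ that satisfies \eqref{eq:mu}.
\end{lemma}

\begin{proof}
We first show that $G_v(\vec w)\le1/v$ for every finite sequence $\vec w$ in $\Lambda$. We have $\ln G_v(\vec w)=\sum_j\psi_v(s_j)$ with the steps $s_j=\ln(w_j/w_{j-1})$, and $\psi_v(0)\le0$ because $v\le\ln2$. Suppose that two consecutive steps $s,s'$ satisfy $ss'\le0$. Then $0$ and $s+s'$ lie between $s$ and $s'$, and concavity gives
\[
\psi_v(s)+\psi_v(s')\le\psi_v(0)+\psi_v(s+s')\le\psi_v(s+s').
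\]
So deleting the weight between these two steps does not decrease $G_v$. Repeating this as long as possible leaves a chain or a non-decreasing sequence. For a chain, $G_v\le1/v$ by \eqref{eq:v}. For a non-decreasing sequence, every factor of $G_v$ is at most $g(v,1)\le1$.

Now let $\mu(w)$ be the supremum of $G_v(\vec w)$ over all finite sequences in $\Lambda$ that end in $w$. We have just seen that $\mu(w)\le1/v$, and the sequence $(w)$ shows that $\mu(w)\geq1$. In particular, $\mu(w)\geq v\mu(w')$ for all $w,w'\in\Lambda$. Appending $w$ to the sequences that end in $w'$ shows that $\mu(w)\geq\mu(w')g(v,w/w')$.
\end{proof}

\end{document}
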